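# Sharp and Dimension-Free Adversarial Robustness of Neural Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural Probabilistic Circuit (NPC) predicts $K$ attributes of an input and combines them through a probabilistic circuit. Its robust variant, RNPC, first pools the attribute probabilities over Hamming neighborhoods of radius $r$. For an $\epsilon$-differentially private recognition model, Chen and Zhao bounded the prediction perturbation of RNPC by $e^{K\epsilon}-1$, and that of NPC by an exponentially larger quantity. In this paper, we show that the exact worst case for RNPC is $\tanh((K-r)\epsilon/2)$, and that it is never smaller than the worst case for NPC. We then determine the worst case at every level of attribute error, up to a universal constant when the classes have equal size. This reveals a phase transition: RNPC is exponentially more robust than NPC when the error is below $r/K$, and less robust above it. Moreover, we propose QNPC, a quantile-wise integration that still corrects $r$ attacked attributes and has perturbation at most $\tanh(\epsilon/2)$, independently of $K$. A calibrated version is minimax optimal among all inference rules, exactly for binary attributes or two classes, and within a factor of two in general.

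## 1 Introduction

Concept bottleneck models [1] make a classifier interpretable by routing its decision through concepts that a person can inspect. Neural Probabilistic Circuits (NPCs) [2] do this with two modules. A neural network outputs a distribution for each of $K$ attributes, and a probabilistic circuit relates the attributes to the class.

The first module is exposed to adversarial attacks. To limit their effect, Chen and Zhao [3] introduced the Robust Neural Probabilistic Circuit (RNPC), which credits a class with all attribute combinations within Hamming distance $r$ of its typical ones. Their main theorem [3, Theorem 4.7] concerns two quantities, $\Lambda_{\rm NPC}$ and $\Lambda_{\rm RNPC}$, that dominate the prediction perturbations $\Delta^{\rm NPC}$ and $\Delta^{\rm RNPC}$. If the recognition model satisfies $\epsilon$-Differential Privacy (DP) and $\Omega$ is the attribute space, it states that

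$$\Lambda_{\rm NPC}\le \tfrac{|\Omega|}{2}\,(e^{K\epsilon}-1),\qquad \Lambda_{\rm RNPC}\le e^{K\epsilon}-1. \tag{1}$$

It also asserts that both bounds can be attained. We know of no later improvement of the bound for RNPC. Both bounds are vacuous for the prediction perturbation once $K\epsilon\ge\log 2$, and neither depends on the radius or on the quality of the recognition model.

In this paper, we replace (1) by exact bounds under the same hypotheses. They show that the attainability assertion is incorrect, and that DP alone gives RNPC no worst-case advantage. The advantage comes from accurate attribute predictions, and we quantify it with matching upper and lower bounds.

The dependence of RNPC on $K$ is therefore real. To remove it, we propose the Quantile Neural Probabilistic Circuit (QNPC). It keeps both trained modules and replaces the probability of a neighborhood by an order statistic of the attribute probabilities.

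We make three contributions.

**1)** We prove the sharp bounds $\Lambda_{\rm RNPC}\le e^{(K-r)\epsilon}-1$ and $\Delta^{\rm RNPC}\le\tanh((K-r)\epsilon/2)$ (Theorem 3.1).

**2)** For classes of equal size, we determine the worst-case perturbation of RNPC up to a universal constant, for all $K$, $r$, $\epsilon$ and all levels of attribute error (Theorem 3.4). This locates the point at which RNPC overtakes NPC (Corollary 3.5).

**3)** For QNPC, we show that: **a)** the bound $e^{K\epsilon}-1$ becomes $e^{\epsilon}-1$ (Theorem 4.3); **b)** a calibrated version also has a dimension-free bound under approximate DP, where RNPC has no nontrivial bound; **c)** this version is minimax optimal among all rules of the same benign accuracy, in the sense of Theorem 4.5.

## 2 Preliminaries

### 2.1 Neural probabilistic circuits

We use the setting of [3]. Attribute $k$ takes values in a finite set $\mathcal A_k$ with at least two elements. Points of $\Omega=\prod_{k=1}^K\mathcal A_k$ are called *nodes*. On input $x$, the recognition model returns a *profile* $P^x=(P^x_1,\dots,P^x_K)$ of distributions on the sets $\mathcal A_k$. In line with the complete information assumption [3, Assumption 3.2], we identify a profile with its product measure on $\Omega$. The circuit supplies a distribution $W(a)$ on the class set $\mathcal Y$ for each node $a$, and NPC outputs $\sum_aP^x(a)W(a)$.

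An *attribute set* $V\subseteq\Omega$ is a disjoint union of nonempty sets $V_y$, one for each of the $M=|\mathcal Y|\ge2$ classes. Its *radius* is $r=\lfloor(d_{\min}-1)/2\rfloor$, where $d_{\min}$ is the least Hamming distance between nodes of different classes. Thus $K\ge2r+1$. The neighborhoods $N_y=\{a:\operatorname{Ham}(a,V_y)\le r\}$ are pairwise disjoint. After normalization, the output of RNPC is

$$\sum_y\pi_y(P^x)\,\overline W_y,\qquad \pi_y(P)\propto|V_y|\,P(N_y),\qquad \overline W_y=\frac1{|V_y|}\sum_{a\in V_y}W(a). \tag{2}$$

If all weights vanish, we take $\pi$ uniform. We write $\mathbf e_z$ for the point mass at $z$, and call the circuit *exact* if $W(a)=\mathbf e_y$ whenever $a\in V_y$.

### 2.2 Threat model

The attacker replaces the input $X$ by any $\tilde x$ with $\|\tilde x-X\|_p\le\ell$. An *inference rule* $F$ is a map from profiles to distributions on $\mathcal Y$. Its *prediction perturbation* is

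$$\Delta^F=\mathbb E_X\sup_{\tilde x}d_{\rm TV}\big(F(P^X),F(P^{\tilde x})\big).$$

With the convention $0/0=1$, the quantities in (1) are

$$\Lambda_{\rm NPC}=\mathbb E_X\sup_{\tilde x}d_{\rm TV}(P^X,P^{\tilde x}),\qquad \Lambda_{\rm RNPC}=\mathbb E_X\sup_{\tilde x}\max_y\left|1-\frac{P^{\tilde x}(N_y)}{P^X(N_y)}\right|.$$

Two distributions are *$(\epsilon,\delta)$-close* if $\mu(E)\le e^\epsilon\nu(E)+\delta$ and $\nu(E)\le e^\epsilon\mu(E)+\delta$ for all events $E$. A randomized recognition model $f$ is *$(\epsilon,\delta)$-DP* if the laws of $f(x)$ and $f(\tilde x)$ are close whenever $\|x-\tilde x\|_p\le\ell$. We assume $\epsilon+\delta>0$ and $\delta<1$, and write $\epsilon$-DP when $\delta=0$.

As in [3], the profile is $P^x_k=\mathbb E f_k(x)$. Integrating tail probabilities shows that $P_k^x$ and $P_k^{\tilde x}$ are then close for every $k$ [4]. Our upper bounds use only this consequence, while our lower bounds use models that are DP in the full sense. In particular, an attack can raise an attribute probability from $t$ to at most

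$$\psi(t)=\min\{1,\ e^\epsilon t+\delta,\ 1-e^{-\epsilon}(1-\delta-t)\}.$$

## 3 Understanding the worst-case robustness of NPCs and RNPCs

In this section, we first find the optimal constants in (1) and then refine them according to the attribute error. All proofs are in Appendix A.

### 3.1 Sharp comparison in adversarial robustness

Let $q=1/(1+e^\epsilon)$ and $T_K(\epsilon)=d_{\rm TV}(\operatorname{Bin}(K,q),\operatorname{Bin}(K,1-q))$.

**Theorem 3.1 (Sharp comparison).** *Suppose the recognition model is $\epsilon$-DP.*

*(a) $\Delta^{\rm NPC}\le\Lambda_{\rm NPC}\le T_K(\epsilon)\le\epsilon\sqrt K/2$. On every attribute space, some model and circuit give $\Delta^{\rm NPC}=T_K(\epsilon)$.*

*(b) $\Lambda_{\rm RNPC}\le e^{(K-r)\epsilon}-1$. Equality is attainable on every attribute set in which some $V_y$ omits a value of each attribute, for instance when some $V_y$ is a single node.*

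*(c) $\Delta^{\rm RNPC}\le\tanh((K-r)\epsilon/2)$. For all $K\ge2r+1$, equality is attainable on an attribute set of radius $r$ with one node per class.*

*Moreover, $T_K(\epsilon)\le\tanh((K-r)\epsilon/2)$.*

Part (a) is an application of the optimal composition theorem of Kairouz, Oh and Viswanath [5]. Parts (b) and (c) rest on the fact that $K-r$ attributes suffice to certify membership in a neighborhood. The bound in (c) is also attained on the attribute sets of MNIST-Add3 and MNIST-Add5 from [3].

Theorem 3.1 shows that the first bound in (1) is never attained, and that the second is not attained when $r\ge1$. The example offered in [3] shifts the probability of every node additively by $e^{K\epsilon}-1$, which DP does not allow. When $K\epsilon\le1$, the worst case of RNPC exceeds that of NPC by a factor of order at least $\sqrt K$. The cause is the normalization in (2), which magnifies changes in very small weights. Under approximate DP, this effect removes the guarantee altogether.

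**Proposition 3.2 (Approximate DP).** *For all $\delta>0$ and $K\ge2r+1$, there is an instance of radius $r$ with a $(0,\delta)$-DP model and $\Delta^{\rm RNPC}=1$.*

### 3.2 Adversarial robustness at a given attribute error

**Definition 3.3.** The *attribute error* of a profile $P$ is $\min_{v\in V}\max_k(1-P_k(v_k))$. The *imbalance* of $V$ is $L=\max_y|V_y|/\min_y|V_y|$.

Let $\delta=0$ and $B(u)=\Pr[\operatorname{Bin}(K,u)\le r]$. Define

$$G(\eta)=1-\frac{B(\psi(\eta))}{B(\eta)}\quad(0\le\eta<1),\qquad G(1)=1-e^{-(K-r)\epsilon}.$$

Thus $G(\eta)$ is the fraction of its mass that one Hamming ball loses when the error of every attribute rises from $\eta$ to $\psi(\eta)$.

**Theorem 3.4 (Tight robustness of RNPCs).** *Suppose the recognition model is $\epsilon$-DP, and let $\eta(X)\in[0,1]$ be any upper bound on the attribute error of $P^X$. Then*

$$\Delta^{\rm RNPC}\le80\,L\;\mathbb E_X\,G(\eta(X)).$$

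*Conversely, for all $K\ge2r+1$, $\epsilon>0$ and $\eta\in(0,1]$, there is an $\epsilon$-DP instance with radius $r$, $L=1$ and benign attribute error at most $\eta$ for which $\Delta^{\rm RNPC}\ge G(\eta)/4$.*

The theorem needs no hypothesis beyond those of (1). The quantity $\Lambda_{\rm RNPC}$ charges for the relative change in every neighborhood, including those of negligible mass. Theorem 3.4 charges only for the ball around the predicted node, however many other classes there are and wherever they lie.

We now compare the two models at the scale $\epsilon\asymp1/K$, the largest at which the RNPC bound in (1) is informative. Let $\operatorname{kl}$ denote the binary relative entropy.

**Corollary 3.5 (Phase transition).** *Fix $\beta\in(0,1/2)$, $\eta\in(0,1)$ and $c>0$. Let $r=\lfloor\beta K\rfloor$, $\epsilon=c/K$ and $K\to\infty$. Over all $\epsilon$-DP instances with radius $r$, $L=1$ and benign attribute error at most $\eta$,*

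$$\sup\Delta^{\rm NPC}=\Theta(K^{-1/2}),\qquad \sup\Delta^{\rm RNPC}=\begin{cases}\Theta\big(K^{-1/2}e^{-K\operatorname{kl}(\beta\|\eta)}\big),&\eta\le\beta,\\ \Theta(1),&\eta>\beta.\end{cases}$$

The exponential advantage suggested by (1) therefore does hold for the worst-case perturbations themselves when $\eta<\beta$, that is, when the expected number of wrong attributes is below the radius. It disappears at $\eta=\beta$ and turns into a loss of order $\sqrt K$ for $\eta>\beta$.

## 4 Improving the worst-case robustness of RNPCs

In this section, we introduce QNPCs, whose guarantees do not deteriorate as attributes are added.

### 4.1 Notation and definitions

**Definition 4.1.** The *trimmed error* of a profile $P$ for class $y$ is

$$\tau_y(P)=\min_{v\in V_y}\ \min_{J\subseteq[K],\,|J|=K-r}\ \max_{k\in J}\,(1-P_k(v_k)).$$

For each $v$, the inner expression is the $(r+1)$-th largest of the $K$ errors.

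**Lemma 4.2 (Separation and stability).** *For $y\ne y'$, $\tau_y(P)+\tau_{y'}(P)\ge1$. If $P_k$ and $Q_k$ are $(\epsilon,\delta)$-close for all $k$, then $\tau_y(Q)\le\psi(\tau_y(P))$.*

Given a tolerance $\eta\in(0,1/2)$, put $t_0=\eta$ and $t_{j+1}=\psi(t_j)$. Let $m$ be the last index with $t_m<1/2$. It is finite because $\psi(t)-t$ is continuous and positive on $[\eta,1/2]$. Define

$$\chi=\mathbb I[t_m+t_{m+1}\ge1],\qquad \kappa=\frac{M-1}{M(m+1)-\chi}. \tag{3}$$

### 4.2 Quantile neural probabilistic circuits

**Intuition.** The weight $P(N_y)$ is built from products of attribute probabilities, so small changes in many attributes compound. The event $N_y$ is also a logical formula: for some $v\in V_y$ and some $K-r$ attributes, all of them agree with $v$. Evaluating this formula with maxima and minima gives $1-\tau_y(P)$, and these operations do not compound changes.

**Inference.** QNPC uses the two modules of RNPC without retraining. It outputs $\sum_y\pi_y\overline W_y$ for one of two choices of $\pi$.

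- The *plain* QNPC takes $\pi_y\propto1-\tau_y(P)$.
- The *calibrated* QNPC looks for a class $y$ with $\tau_y(P)\le t_m$. By Lemma 4.2 there is at most one, which we call the *leader*. Its *level* is the least $j$ with $\tau_y(P)\le t_j$. We set $\pi_y=1-j\kappa$ and $\pi_{y'}=j\kappa/(M-1)$ for $y'\ne y$. If there is no leader, $\pi$ is uniform.

**Complexity.** Like RNPC, QNPC evaluates the circuit only on $V$. Linear-time selection computes all trimmed errors in $O(K|V|)$ operations.

### 4.3 Theoretical analysis

#### 4.3.1 Adversarial robustness of QNPCs

Define $\Lambda_{\rm QNPC}$ in the same way as $\Lambda_{\rm RNPC}$, with $1-\tau_y(P)$ in place of $P(N_y)$.

**Theorem 4.3 (Dimension-free robustness).** *The following hold for every attribute set and every circuit.*

*(a) Under $\epsilon$-DP, the plain QNPC satisfies $\Lambda_{\rm QNPC}\le e^\epsilon-1$ and $\Delta^{\rm QNPC}\le\tanh(\epsilon/2)$.*

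*(b) Under $(\epsilon,\delta)$-DP, the calibrated QNPC satisfies*

$$\Delta^{\rm QNPC}\le\kappa\le\frac{\epsilon+\delta/\eta}{\log(1/(2\eta))}.$$

Since $\tanh(\epsilon/2)=T_1(\epsilon)$, the plain QNPC with $K$ attributes has the guarantee that NPC and RNPC have with one.

#### 4.3.2 Task performance of QNPCs

A constant rule has zero perturbation, so robustness is meaningful only together with accuracy.

**Proposition 4.4 (Error correction).** *Let $v\in V_y$ and $t<1/2$. Suppose $P_k(v_k)\ge1-t$ for all but at most $r$ attributes. Then the plain QNPC gives $y$ the strictly largest weight, and $\pi_y\ge1-(M-1)t$. If $t\le\eta$, the calibrated QNPC has $\pi=\mathbf e_y$.*

The exceptional attributes may be corrupted arbitrarily. For comparison, take $K=2r+1$ binary attributes and the two nodes $0^K$ and $1^K$. If $r$ attributes are flipped and the others have error $t$, RNPC gives the true class weight only $(1-t)^{r+1}$.

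#### 4.3.3 Optimal trade-off between robustness and accuracy

Let $\zeta\in[0,1/2)$. Call a rule $F$ *$(\eta,\zeta)$-accurate* if $F(P)_y\ge1-\zeta$ whenever some $v\in V_y$ has $P_k(v_k)\ge1-\eta$ for all $k$. For a fixed attribute set, let

$$\Delta^*=\inf_F\ \sup\ \Delta^F,$$

where $F$ ranges over all $(\eta,\zeta)$-accurate rules, and the supremum is over input distributions and $(\epsilon,\delta)$-DP models.

**Theorem 4.5 (Minimax optimality).** *Let $\kappa_\zeta=(1-\frac{M\zeta}{M-1})\kappa$.*

*(a) For every attribute set, $(1-2\zeta)\kappa/2\le\Delta^*\le\kappa_\zeta$.*

*(b) If $M=2$ or all attributes are binary, then $\Delta^*=\kappa_\zeta$.*

*(c) For every attribute set and $\delta=0$, $\Delta^*/\kappa_\zeta\to1$ as $\eta\to0$.*

*The upper bound is achieved by the calibrated QNPC with an exact circuit, mixed with the uniform distribution with weight $M\zeta/(M-1)$.*

The lower bounds apply even to rules that correct no attacked attribute, whereas QNPC corrects $r$ of them. In case (b), error correction therefore costs nothing in worst-case perturbation.

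## 5 Related work

**Robustness of concept-based models.** The closest work is [3], from which we take the models and the metrics. Sinha et al. [6] stabilize the concept predictions by adversarial training. Manginas et al. [7] verify a given probabilistic neuro-symbolic system by propagating bounds through it. Liu et al. [8] convert per-bit certificates into certified radii for hard and soft decoding of error-correcting output codes. These last two works certify a fixed decoder at a given input. Our question is different: *how far can the predicted distribution move in the worst case, and which decoder makes this distance smallest?*

**Differential privacy and stable aggregation.** The use of DP for robustness is due to Lécuyer et al. [4], and the reduction to randomized response in Theorem 3.1(a) is from [5]. Lemma A.2 is the sharp comparison between total variation and the Hilbert projective metric [9]. Lemma A.1 is a thinning argument of the kind used in percolation [10, Chapter 2]. The low sensitivity of minimum and maximum is well known in fuzzy logic [11], and Lemma 4.2 resembles the uniqueness argument in generalized minimum distance decoding [12]. D'Oliveira et al. [13] iterate the DP constraints along paths to construct optimal binary mechanisms. We iterate them to measure distances between profiles.

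## 6 Discussion

**Access to the noise draws.** Like NPC and RNPC, the rules studied here see only the averaged profile. If the individual draws of a jointly DP model are available, one can run any rule on each draw and average afterwards, which gives a dimension-free bound by post-processing [4]. Theorem 4.3 needs neither the draws nor joint privacy. It also covers separately smoothed attribute networks and deterministic networks with stable outputs.

**Limitations.** Our results are theoretical, and we have not evaluated QNPC empirically. The trimmed error looks at one node at a time. If the recognition model spreads its mass over several nodes of one class, the calibrated QNPC may use uniform weights where RNPC is confident. In Theorem 3.4, we have not optimized the constant 80 or the dependence on $L$.

## 7 Conclusions

In this paper, we determined the exact worst-case robustness of RNPC under DP, and its order at every attribute error for classes of equal size. RNPC improves exponentially on NPC below the threshold $r/K$ and loses to it above. Quantile-wise integration retains the error correction of RNPC, removes the dependence on the number of attributes, and after calibration matches our lower bounds for arbitrary inference rules.

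## Appendix A: Proofs of the theoretical results

### A.1 Reductions and two lemmas

**Upper bounds.** We fix a benign profile $P$ and a perturbed profile $Q$ whose marginals are close, and take the supremum and expectation at the end. The map $\pi\mapsto\sum_y\pi_y\overline W_y$ cannot increase total variation. It therefore suffices to bound $d_{\rm TV}(\pi(P),\pi(Q))$.

**Lower bounds.** Let $\mu,\nu$ be close distributions on a finite set, and let $R^z$ be a profile for each point $z$ of that set. We call the pair $P_k=\sum_z\mu(z)R_k^z$, $Q_k=\sum_z\nu(z)R_k^z$ *realizable*. To realize it, let $X$ be a fixed input $x_0$ whose attack ball contains another input. The model draws $z\sim\mu$ at $x_0$ and $z\sim\nu$ elsewhere, and outputs $R^z$. This model is DP, and $\Delta^F=d_{\rm TV}(F(P),F(Q))$ for every rule $F$.

By the definition of $\psi$, the laws $\operatorname{Ber}(s)$ and $\operatorname{Ber}(t)$ are close whenever $s\le t\le\psi(s)$. So are $\operatorname{Ber}(1-s)$ and $\operatorname{Ber}(1-t)$. All examples for RNPC use exact circuits.

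**Lemma A.1.** *Suppose each $a\in N\subseteq\Omega$ has $w$ coordinates such that every node agreeing with $a$ on them lies in $N$. If $\epsilon>0$ and $Q_k\le e^\epsilon P_k$ for all $k$, then $Q(N)\le e^{w\epsilon}P(N)$.*

*Proof.* Write $P_k=e^{-\epsilon}Q_k+(1-e^{-\epsilon})R_k$, where $R_k$ is a distribution. Draw $a\sim Q$. Independently for each $k$, keep $a_k$ with probability $e^{-\epsilon}$, and otherwise redraw it from $R_k$. The result has law $P$. If $a\in N$, its $w$ certifying coordinates are all kept with probability $e^{-w\epsilon}$, and the result then lies in $N$. ∎

**Lemma A.2.** *If nonnegative weights satisfy $e^{-b}\omega_y\le\omega'_y\le e^b\omega_y$ for all $y$, their normalizations are within total variation $\tanh(b/2)$.*

*Proof.* The two normalizations have the same null sets. If a set of classes has odds $o\in(0,\infty)$ under the first, it has odds at most $e^{2b}o$ under the second. The difference $\frac{e^{2b}o}{1+e^{2b}o}-\frac o{1+o}$ is largest at $o=e^{-b}$, where it equals $\tanh(b/2)$. ∎

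### A.2 Sharp comparison in adversarial robustness

**Proof of Theorem 3.1.** **(a)** The vectors

$$R^0_k=\frac{e^\epsilon P_k-Q_k}{e^\epsilon-1},\qquad R^1_k=\frac{e^\epsilon Q_k-P_k}{e^\epsilon-1}$$

are distributions, with $P_k=(1-q)R_k^0+qR_k^1$ and $Q_k=qR_k^0+(1-q)R_k^1$. Hence $P$ and $Q$ are the images of $\operatorname{Ber}(q)^{\otimes K}$ and $\operatorname{Ber}(1-q)^{\otimes K}$ under one Markov kernel. These two laws are at distance $T_K(\epsilon)$, so data processing gives $\Delta^{\rm NPC}\le\Lambda_{\rm NPC}\le T_K(\epsilon)$. Their relative entropy is $K\epsilon\tanh(\epsilon/2)\le K\epsilon^2/2$, and Pinsker's inequality gives $T_K(\epsilon)\le\epsilon\sqrt K/2$.

For equality, let $R_k^0,R_k^1$ be distinct point masses. The pair is realizable because $\psi(q)=1-q$. Let the circuit output one class where $Q(a)>P(a)$ and another class elsewhere.

**(b)** A node of $N_y$ agrees with some $v\in V_y$ on $K-r$ coordinates, and these certify its membership. Applying Lemma A.1 in both directions gives

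$$e^{-(K-r)\epsilon}P(N_y)\le Q(N_y)\le e^{(K-r)\epsilon}P(N_y), \tag{4}$$

which proves the bound.

For equality, take $v\in V_y$ and let $z_k$ be a value of attribute $k$ that $V_y$ omits. For $k\le K-r$, set $P_k=q\mathbf e_{v_k}+(1-q)\mathbf e_{z_k}$, and obtain $Q_k$ by exchanging the two masses. For $k>K-r$, set $P_k=Q_k=\mathbf e_{z_k}$. A node in the support lies in $N_y$ exactly when its first $K-r$ coordinates equal those of $v$. Thus $Q(N_y)/P(N_y)=((1-q)/q)^{K-r}=e^{(K-r)\epsilon}$.

**(c)** The bound follows from (4) and Lemma A.2. For equality, take $\mathcal A_k=\{0,1,2,3\}$ and

$$V_1=\{1^K\},\qquad V_2=\{2^K\},\qquad V_3=\{3^{2r+1}1^{K-2r-1}\}, \tag{5}$$

where exponents denote repetition. This set has $d_{\min}=2r+1$. For $k\le K-r$, set $P_k=(1-q)\mathbf e_1+q\mathbf e_2$, and obtain $Q_k$ by exchanging the masses. For $k>K-r$, set $P_k=Q_k=\mathbf e_0$. The class weights are $((1-q)^{K-r},q^{K-r},0)$ under $P$, and the first two are exchanged under $Q$. The perturbation is

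$$\frac{(1-q)^{K-r}-q^{K-r}}{(1-q)^{K-r}+q^{K-r}}=\tanh\frac{(K-r)\epsilon}2.$$

In MNIST-Add3 and MNIST-Add5, distinct nodes of $V$ differ in every coordinate, and at least two classes are single nodes. The same construction works with those two nodes in place of $1^K$ and $2^K$, and the values of any third node in place of $0$.

**Finally,** let $E\subseteq\{0,1\}^K$ be the set of strings with more than $K/2$ ones. Its probabilities under $\operatorname{Ber}(1-q)^{\otimes K}$ and $\operatorname{Ber}(q)^{\otimes K}$ differ by $T_K(\epsilon)$. Membership in $E$, and in its complement, is certified by $\lfloor K/2\rfloor+1\le K-r$ coordinates. Lemmas A.1 and A.2 give the last inequality. ∎

**Proof of Proposition 3.2.** Use (5) with $P_k=(1-\delta)\mathbf e_0+\delta\mathbf e_1$ and $Q_k=(1-\delta)\mathbf e_0+\delta\mathbf e_2$ for all $k$. This pair is realizable with the $(0,\delta)$-close laws $\mu=(1-\delta,\delta,0)$ and $\nu=(1-\delta,0,\delta)$. Only $N_1$ has positive mass under $P$, and only $N_2$ under $Q$. ∎

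### A.3 Adversarial robustness at a given attribute error

For $u\in(0,1)$, let $\rho=Ku$ and $D\sim\operatorname{Bin}(K,u)$. Differentiating the binomial probabilities gives

$$h(u):=\mathbb E[\rho-D\mid D\le r]=-u(1-u)\frac{B'(u)}{B(u)}. \tag{6}$$

The following lemma is the main step. It controls how fast a product measure can move after conditioning on an arbitrary superset of a Hamming ball.

**Lemma A.3.** *Let $K\ge2r+1$ and $v\in\Omega$. Let $A$ have independent coordinates with $\Pr(A_k\ne v_k)\le u$. Let $S=\sum_ks_k(A_k)$, where $|s_k|\le1$ and $\mathbb Es_k(A_k)=0$. Suppose $N$ contains the Hamming ball of radius $r$ around $v$, and $E\subseteq N$ is disjoint from that ball. Then*

$$\big|\operatorname{Cov}(\mathbb I_E,S\mid A\in N)\big|\le70\,h(u).$$

*Proof.* Put $Z_k=1$ if $A_k\ne v_k$. If $A_k=v_k$, choose $Z_k\in\{0,1\}$ by an independent coin, so that $\Pr(Z_k=1)=u$. The pairs $(A_k,Z_k)$ are independent, and $D=\sum_kZ_k\sim\operatorname{Bin}(K,u)$. If $D\le r$, then $A$ lies in the ball, so $\Pr(N)\ge B(u)$.

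Let $\Gamma$ be the covariance and $a=\Pr(E\mid N)$. Then $\Gamma=\mathbb E[(\mathbb I_E-a)S\mid N]$, and therefore

$$|\Gamma|\le\mathbb E\big[|S|\mid N\big]. \tag{7}$$

Let $\sigma^2=\rho(1-u)$. Since $\mathbb E(D-\rho)^4\le3\sigma^4+\sigma^2$, Hölder's inequality gives $\mathbb E|D-\rho|\ge\sigma^2/\sqrt{3\sigma^2+1}$. If $\rho\ge1/2$ and $u\le3/4$, then $\sigma^2\ge\rho/4$, and hence

$$\mathbb E(D-\rho)_+=\mathbb E(\rho-D)_+\ge\frac{\rho/8}{\sqrt{3\rho/4+1}}\ge\frac{\sqrt\rho}{14}. \tag{8}$$

**Case 1: $u\ge3/4$.** Here $h(u)\ge\rho-r\ge K/4$ and $|S|\le K$. By (7), $|\Gamma|\le4h(u)$.

**Case 2: $\rho\le r+1/2$.** Note that $u\le1/2$. Since $\mathbb ES=0$,

$$\Gamma=\frac{\mathbb E[S\,\mathbb I_E]+a\,\mathbb E[S\,\mathbb I_{N^c}]}{\Pr(N)}.$$

The events $E$ and $N^c$ are disjoint and both imply $D>r$. Thus $|\Gamma|\le\mathbb E[|S|\,\mathbb I_{D>r}]/B(u)$. Since $\mathbb ED=\rho$, we also have $h(u)=\mathbb E[(D-\rho)\mathbb I_{D>r}]/B(u)$. It suffices to prove that

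$$\mathbb E\big[|S|\mid D>r\big]\le70\,\xi,\qquad\text{where }\xi=\mathbb E[D-\rho\mid D>r]\ge\tfrac12.$$

As $s_k$ is centered, $\mathbb E[s_k(A_k)\mid Z_k]=b_k(Z_k-u)$ for some $b_k$. The bound $|s_k|\le1$ gives $|b_k|\max\{u,1-u\}\le1$, so $|b_k|\le2$. Given $Z$, the variance of $S$ is at most $D$, because $Z_k=0$ determines $A_k$.

Given $D=j$, the sum $\sum_kb_kZ_k$ is a sum of $j$ draws without replacement from the numbers $b_k\in[-2,2]$. Its mean is $(j/K)\sum_kb_k$ and its variance is at most $4j$. Hence, given $D=j$, the mean of $S$ has absolute value at most $2|j-\rho|$, and its variance is at most $5j$. For $j>r$ we have $j-\rho\ge1/2$, so

$$\mathbb E\big[|S|\mid D=j\big]\le2(j-\rho)+\sqrt{5j}\le(2+\sqrt{10})(j-\rho)+\sqrt{5\rho}.$$

Next, $\sqrt\rho\le14\xi$. This is clear if $\rho<1/2$. Otherwise it follows from (8), because conditioning on $D>r$ cannot lower the mean of the nondecreasing function $(D-\rho)_+$. Averaging over $j>r$ gives

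$$\mathbb E\big[|S|\mid D>r\big]\le(2+\sqrt{10}+14\sqrt5)\,\xi\le37\,\xi.$$

**Case 3: $\rho>r+1/2$ and $u<3/4$.** Let $g=\rho-r$ and $H=\max\{g,\sqrt\rho\}$. Clearly $h(u)\ge g$. Conditioning on $D\le r$ cannot lower the mean of $(\rho-D)_+$, so (8) gives $H\le14h(u)$.

The integer $r$ is a median of $\operatorname{Bin}(K,r/K)$ [14], so $B(r/K)\ge1/2$. Apply Cauchy–Schwarz to the likelihood ratio of $\operatorname{Ber}(r/K)^{\otimes K}$ with respect to $\operatorname{Ber}(u)^{\otimes K}$:

$$\frac14\le B(r/K)^2\le B(u)\left(1+\frac{(u-r/K)^2}{u(1-u)}\right)^K\le B(u)\,e^{4g^2/\rho}.$$

The event $A_k\ne v_k$ contributes at most $u$ to $\mathbb E|s_k(A_k)|$. By centering, so does the single value $v_k$. Thus $\mathbb Es_k(A_k)^2\le2u$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\lambda|S|}\le2e^{2\rho\lambda^2}$ for $0<\lambda\le1$. By Jensen's inequality,

$$\mathbb E\big[|S|\mid N\big]\le\frac1\lambda\log\frac{\mathbb Ee^{\lambda|S|}}{\Pr(N)}\le2\rho\lambda+\frac{\log8+4g^2/\rho}{\lambda}.$$

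Take $\lambda=H/(\sqrt2\rho)$, which is at most $1$ because $g\le\rho$ and $\rho\ge1/2$. Since $\rho\le H^2$ and $g\le H$, (7) yields

$$|\Gamma|\le\sqrt2\,(1+\log8)H+4\sqrt2\,g\le67\,h(u).\qquad∎$$

**Proof of Theorem 3.4.** **First, we prove the upper bound for $L=1$.** Let $P$ have attribute error at most $\eta$, witnessed by $v\in V_{y_0}$. If $\eta=0$, then $Q=P$. If $\eta=1$, use Theorem 3.1(c) and $\tanh(b/2)\le1-e^{-b}$.

Assume now that $0<\eta<1$, and put $\tilde\eta=\psi(\eta)<1$. Then $1-Q_k(v_k)\le\tilde\eta$ for all $k$. With $N=\bigcup_yN_y$, we have $\pi_y(P)=P(N_y\mid N)$. Write $d=d_{\rm TV}(\pi(P),\pi(Q))$ and $G=G(\eta)$.

*Suppose $e^\epsilon\le9/8$.* Let $P^t$ be the product of the distributions $P_k^t=(1-t)P_k+tQ_k$, for $t\in[0,1]$. Its errors at $v$ are at most $\eta_t=\eta+t(\tilde\eta-\eta)$. On the common support of $P_k$ and $Q_k$, define

$$s_k=\frac{Q_k-P_k}{(e^\epsilon-1)P_k^t},$$

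and set $s_k=0$ elsewhere. This function is centered under $P_k^t$. It satisfies $|s_k|\le1$, because $|Q_k-P_k|\le(e^\epsilon-1)\min\{P_k,Q_k\}$. For $E\subseteq N$, the product and quotient rules give

$$\frac{\mathrm d}{\mathrm dt}P^t(E\mid N)=(e^\epsilon-1)\operatorname{Cov}_{P^t}(\mathbb I_E,S\mid N).$$

We have $d=|Q(E\mid N)-P(E\mid N)|$ for some union $E$ of neighborhoods. Replacing $E$ by $N\setminus E$ if necessary, we may assume that it is disjoint from $N_{y_0}$. Lemma A.3 then gives

$$d\le70\,(e^\epsilon-1)\int_0^1h(\eta_t)\,\mathrm dt.$$

Since $\tilde\eta-\eta=\min\{(e^\epsilon-1)\eta,\ (1-e^{-\epsilon})(1-\eta)\}$,

$$(e^\epsilon-1)\eta_t(1-\eta_t)\le(e^\epsilon-1)\min\{e^\epsilon\eta,\ 1-\eta\}=e^\epsilon(\tilde\eta-\eta).$$

Combining this with (6) and integrating,

$$d\le70\,e^\epsilon\log\frac{B(\eta)}{B(\tilde\eta)}\le79\log\frac1{1-G}\le\frac{79\,G}{1-G}.$$

If $G\le1/80$, the right side is at most $80G$. Otherwise $d\le1\le80G$.

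*Suppose $e^\epsilon>9/8$.* Both $\pi(P)$ and $\pi(Q)$ give $y_0$ mass at least $B(\tilde\eta)$, so $d\le1-B(\tilde\eta)$. With $x=u/(1-u)$, let

$$o(u)=\frac{1-B(u)}{B(u)}=\frac{\sum_{j>r}\binom Kjx^j}{\sum_{j\le r}\binom Kjx^j}.$$

Passing from $\eta$ to $\tilde\eta$ multiplies $x$ by at least $e^\epsilon$. Every degree in the numerator exceeds every degree in the denominator, so $o(\tilde\eta)\ge e^\epsilon o(\eta)$. Therefore

$$G=\frac{o(\tilde\eta)-o(\eta)}{1+o(\tilde\eta)}\ge(1-e^{-\epsilon})(1-B(\tilde\eta))\ge\frac d9.$$

**Second, we allow general $L$.** The argument above bounds the distance between $\mu=(P(N_y\mid N))_y$ and $\nu=(Q(N_y\mid N))_y$, whatever the sizes of the classes. (For $\eta=1$ this follows from (4) and Lemma A.2, and there is nothing to prove if $P(N)=0$.) RNPC reweights these distributions by $w_y=|V_y|/\min_{y'}|V_{y'}|\in[1,L]$.

Fix a set $U$ of classes. Let $a=\sum_{y\in U}\pi_y(P)$ and $\phi=w\,(\mathbb I_U-a)$. Then $\mathbb E_\mu\phi=0$, and $\phi$ takes values in an interval of length $L$. Hence

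$$\Big|\sum_{y\in U}\pi_y(Q)-a\Big|=\frac{|\mathbb E_\nu\phi|}{\mathbb E_\nu w}\le L\,d_{\rm TV}(\mu,\nu)\le80LG.$$

**Finally, we prove the lower bound.** For $\eta=1$, use Theorem 3.1(c) and $\tanh(b/2)\ge(1-e^{-b})/2$.

For $\eta<1$, take $\mathcal A_k=\{0,\dots,5\}$. Let $V_1$ consist of the nodes in $\{0,1,2\}^K$ with at least $2r+1$ ones. Let $V_0$ consist of $0^K$ and any $|V_1|-1$ nodes of $\{3,4,5\}^K$. Then $L=1$ and $d_{\min}=2r+1$. For $\lambda\in[0,1]$, set

$$P_k=(1-\eta)\mathbf e_0+\eta\big(\lambda\mathbf e_1+(1-\lambda)\mathbf e_2\big), \tag{9}$$

and define $Q_k$ with $\tilde\eta$ in place of $\eta$. This pair is realizable.

A node of $\{0,1,2\}^K$ lies in $N_0$ exactly when it has at most $r$ nonzero entries. It lies in $N_1$ exactly when it has more than $r$ ones. Thus

$$P(N_0)=B(\eta),\qquad Q(N_0)=B(\tilde\eta),\qquad Q(N_1)\ge P(N_1)=1-B(\lambda\eta).$$

If $B(\eta)\ge1/2$, take $\lambda=1$. The two neighborhoods cover the support, and the perturbation is $B(\eta)-B(\tilde\eta)\ge G/2$. Otherwise, choose $\lambda$ by continuity so that $P(N_1)=B(\eta)$. The perturbation is then at least

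$$\frac12-\frac{B(\tilde\eta)}{B(\tilde\eta)+B(\eta)}\ge\frac G4.\qquad∎$$

**Proof of Corollary 3.5.** By Theorem 3.4, $\sup\Delta^{\rm RNPC}=\Theta(G(\eta))$. Here $\tilde\eta-\eta=\Theta(1/K)$. By Stirling's formula,

$$B(\eta)-B(\tilde\eta)=\int_\eta^{\tilde\eta}K\Pr[\operatorname{Bin}(K-1,u)=r]\,\mathrm du=\Theta\big(K^{-1/2}e^{-K\operatorname{kl}(\beta\|\eta)}\big). \tag{10}$$

If $\eta\le\beta$, the central limit theorem gives $B(\eta)=\Theta(1)$, and the claim follows. If $\eta>\beta$, then (6) and $h(u)\ge Ku-r$ give

$$\log\frac{B(\eta)}{B(\tilde\eta)}\ge4(K\eta-r)(\tilde\eta-\eta)=\Theta(1),$$

so $G(\eta)=\Theta(1)$.

For NPC, the upper bound is Theorem 3.1(a). For the lower bound, take (9) with $\lambda=0$. On the support, let the circuit output class $0$ when at most $\lfloor\eta K\rfloor$ entries are nonzero, and class $1$ otherwise. This is compatible with exactness, since $0^K$ is the only node of $V$ in the support. The perturbation is given by (10) with $\beta$ replaced by $\eta$, which is $\Theta(K^{-1/2})$. ∎

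### A.4 Adversarial robustness and task performance of QNPCs

**Proof of Lemma 4.2.** Let $(v,J)$ and $(v',J')$ attain $\tau_y(P)$ and $\tau_{y'}(P)$. The nodes differ in at least $2r+1$ coordinates, and at most $2r$ coordinates lie outside $J\cap J'$. So $v_k\ne v'_k$ for some $k\in J\cap J'$, and

$$\tau_y(P)+\tau_{y'}(P)\ge2-P_k(v_k)-P_k(v'_k)\ge1.$$

For the second claim, $1-Q_k(v_k)\le\psi(1-P_k(v_k))$ for all $k$ and $v$. The nondecreasing function $\psi$ commutes with minima and maxima. ∎

**Proof of Theorem 4.3.** **(a)** For $\delta=0$, Lemma 4.2 gives $1-\tau_y(Q)\ge e^{-\epsilon}(1-\tau_y(P))$, and the same with $P$ and $Q$ exchanged. This bounds $\Lambda_{\rm QNPC}$, and Lemma A.2 bounds $\Delta^{\rm QNPC}$.

**(b)** If neither profile has a leader, the distance is zero. By symmetry, assume that $P$ has leader $y$ at level $i$. Then $\tau_y(Q)\le t_{i+1}$ by Lemma 4.2.

If $y$ is also the leader of $Q$, applying the lemma in both directions shows that the levels differ by at most one. The distance is then at most $\kappa$.

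Otherwise $\tau_y(Q)>t_m$, which forces $i=m$. If $Q$ has no leader, (3) shows that the distance is

$$1-m\kappa-\frac1M=\kappa\Big(1-\frac\chi M\Big)\le\kappa.$$

If $Q$ has a leader $y'\ne y$, its level is $m$ by the same reasoning. Moreover, $1\le\tau_y(Q)+\tau_{y'}(Q)\le t_{m+1}+t_m$, so $\chi=1$. The two weight vectors differ by exchanging the entries $y$ and $y'$, and their distance is

$$1-m\kappa-\frac{m\kappa}{M-1}=1-\frac{mM}{M(m+1)-1}=\kappa.$$

It remains to bound $\kappa$. Since $t_j\ge\eta$, we have $t_{j+1}\le(e^\epsilon+\delta/\eta)t_j\le e^{\epsilon+\delta/\eta}t_j$. As $t_{m+1}\ge1/2$, it follows that $(m+1)(\epsilon+\delta/\eta)\ge\log(1/(2\eta))$. By (3), $\kappa\le1/(m+1)$. ∎

**Proof of Proposition 4.4.** We have $\tau_y\le t<1/2$. By Lemma 4.2, every other class has weight at most $\tau_y<1-\tau_y$. Hence, for the plain QNPC,

$$1-\pi_y\le\frac{(M-1)\tau_y}{1+(M-2)\tau_y}\le(M-1)t.$$

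If $t\le\eta$, then $y$ is the leader at level $0$. ∎

### A.5 Optimal trade-off between robustness and accuracy

**Proof of Theorem 4.5.** By Proposition 4.4, the stated mixture is $(\eta,\zeta)$-accurate. By Theorem 4.3(b), its perturbation is at most $\kappa_\zeta$.

For the lower bounds, let $F$ be $(\eta,\zeta)$-accurate with worst-case perturbation $d$. Suppose $P^0$ gives probability at least $1-\eta$ to each coordinate of a node of $V_y$. If consecutive profiles in $P^0,\dots,P^j$ form realizable pairs, the triangle inequality gives

$$F(P^j)_y\ge1-\zeta-jd. \tag{11}$$

Fix a node $v^y\in V_y$ for each class.

**(a)** For two classes $y\ne y'$, consider the profiles with marginals $(1-t)\mathbf e_{v^y_k}+t\,\mathbf e_{v^{y'}_k}$, along the sequence

$$t=t_0,\ \dots,\ t_m,\ \tfrac12,\ 1-t_m,\ \dots,\ 1-t_0.$$

Consecutive pairs are realizable, since $t_m<1/2\le\psi(t_m)$. If $\chi=1$, then $1-t_m\le\psi(t_m)$ and the point $1/2$ can be omitted. The chain thus has $n=2(m+1)-\chi$ steps. At its end, accuracy for $y'$ leaves class $y$ mass at most $\zeta$. By (11), $d\ge(1-2\zeta)/n$. Equation (3) gives $\kappa\le2/n$, which proves (a).

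**(b)** If $M=2$, then $\kappa_\zeta=(1-2\zeta)/n$, which is the lower bound just proved.

Now let all attributes be binary. Let $P^{y,t}$ be the profile that gives probability $1-t$ to each coordinate of $v^y$. The chain $t=t_0,\dots,t_m$ reaches $P^{y,t_m}$ in $m$ steps.

If $\chi=0$, one more step reaches the uniform profile $P^{y,1/2}$, which does not depend on $y$. Summing (11) over the classes gives

$$1\ge M(1-\zeta)-M(m+1)d.$$

If $\chi=1$, then $\operatorname{Ber}(t_m)$ and $\operatorname{Ber}(1-t_m)$ are close. Any two profiles $P^{y,t_m}$ and $P^{y',t_m}$ then form a realizable pair: the coordinates where $v^y$ and $v^{y'}$ differ follow the shared bit, and the other coordinates ignore it. A fixed profile $P^{y_0,t_m}$ is therefore reached in $m$ steps from class $y_0$, and in $m+1$ steps from each other class. Summing (11) gives

$$1\ge M(1-\zeta)-(M(m+1)-1)d.$$

In both cases, $d\ge(M-1-M\zeta)/(M(m+1)-\chi)=\kappa_\zeta$.

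**(c)** For each $y$, consider the profiles with marginals

$$(1-t)\mathbf e_{v^y_k}+\frac t{M-1}\sum_{y'\ne y}\mathbf e_{v^{y'}_k}.$$

At $t=1-1/M$, they coincide for all $y$. Starting from $t=\eta$, this common profile is reached in $m'$ realizable steps, where $m'$ is the least index with $t_{m'}\ge1-1/M$. Summing (11) gives $d\ge(1-\zeta-1/M)/m'$, and hence $\Delta^*/\kappa_\zeta\ge m/m'$.

For $\delta=0$ and $t\ge1/2$, we have $1-\psi(t)=e^{-\epsilon}(1-t)$. Thus $m'\le m+1+\lceil\epsilon^{-1}\log(M/2)\rceil$. As $\eta\to0$, we have $m\to\infty$, so $m/m'\to1$. ∎
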